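\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=25mm]{geometry}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vol}{\mathrm{vol}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\title{Randomization Helps in Online Bin Packing on Block-Sorted Inputs, and a Limit for Non-Adaptive Sorted Constructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The record lower bounds for online bin packing, from Yao's $3/2$ to the current $1.54278$, all use \emph{block-sorted} inputs: the size ranges $(0,\frac17]$, $(\frac17,\frac14]$, $(\frac14,\frac13]$, $(\frac13,\frac12]$, $(\frac12,1]$ arrive one after another, in arbitrary order within each range. The current bound uses an adaptive adversary and applies only to deterministic algorithms. We prove that on block-sorted inputs this limitation cannot be removed. For every $\varepsilon>0$ we give a randomized algorithm with asymptotic competitive ratio $1.5427+\varepsilon$ on these inputs, against an oblivious adversary. Randomized algorithms are therefore strictly stronger than deterministic ones on this class, and their optimal ratio there is determined to within $0.0024$. It also follows that no non-adaptive adversary tree with block-sorted branches reaches $1.54278$, whatever its sizes, depth or branching. The proof can be checked by hand. Inputs in arbitrary order remain open.
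\end{abstract}

\section{Introduction}

An online bin packing algorithm receives items with sizes in $(0,1]$ and must put each into a unit bin before it sees the next. It has asymptotic competitive ratio $R$ if its expected number of bins is at most $R\cdot\OPT+O(1)$ on every input fixed in advance. For deterministic algorithms the optimal ratio is at least $1.54278$ \cite{lb}. It is at most $1.57822$, by Martin's re-tuning \cite{martin} of Advanced Harmonic \cite{ah}. For randomized algorithms the known lower bound is $248/161\approx1.54037$ \cite{bbg}.

The step from $1.54037$ to $1.54278$ introduced two devices together: branching, and item sizes that depend on the algorithm's decisions. Martin \cite{martin} showed that the resulting construction cannot be improved by adding batches outside a window of sizes above $1/2$. That theorem concerns extensions of one tree. It leaves open whether a different tree could do as well without adaptivity, and thus whether the difference between the two lower bounds reflects a real advantage of randomization.

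We answer these questions for the order of arrival used by all the record constructions \cite{yao,vv,bbg,lb}. Call an input \emph{block-sorted} if it is a concatenation of five possibly empty lists with sizes in
\[(0,\tfrac17],\qquad(\tfrac17,\tfrac14],\qquad(\tfrac14,\tfrac13],\qquad(\tfrac13,\tfrac12],\qquad(\tfrac12,1].\]
Each list is in arbitrary order, and its length is unknown to the algorithm.

\begin{theorem}\label{main}
For every $\varepsilon>0$ there is a randomized online algorithm such that
\[\mathbb E\,\ALG\le(1.5427+\varepsilon)\,\OPT+O_\varepsilon(1)\]
on every block-sorted input fixed in advance.
\end{theorem}

The theorem has three consequences (Section~\ref{cons}).
\begin{enumerate}
\item \textbf{A separation.} On block-sorted inputs, a randomized algorithm beats every deterministic algorithm.
\item \textbf{A nearly tight randomized bound.} The optimal randomized ratio on these inputs lies in $[1.54037,1.5427]$. The best earlier upper bound that we know for them is the general bound $1.57822$.
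\item \textbf{A limit of the method.} Every non-adaptive adversary tree with block-sorted branches has value at most $1.5427$. Such a tree may contain any number of window batches.
\end{enumerate}

The restriction on the order is used in the proof. We obtain neither a separation nor a new upper bound for arbitrary inputs.

The algorithm lets an item of size $x$ pay for $1.5427x$ bins, and spends the surplus on lightly loaded bins. Later items fill some of these and use their own savings to open more. Randomness ensures that the items left in lightly loaded bins are a fair sample of the input. The adversary of \cite{lb} works by biasing exactly this sample.

\section{Preliminaries}

\subsection{The known lower bounds}

Theorem~9 of \cite{lb} shows that no deterministic algorithm has asymptotic ratio below
\[r^*=(1363-\sqrt{1387369})/120=1.5427809\ldots.\]
Its inputs \cite[Section~2]{lb} consist of items below $1/7$, then items just above $1/7$, then possibly items near $1/3$ or $5/14$ in $(\frac13,\frac12]$, and then items above $1/2$. They are block-sorted. The bound $248/161$ of \cite{bbg} uses the prefixes of one fixed nondecreasing list and also holds for randomized algorithms; see \cite[Section~7]{martin}.

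\subsection{Notation and rounding}

Put $R=1.5427$ and $\rho=R-1$. An item is \emph{small} if its size is at most $1/3$, \emph{large} if it exceeds $1/2$, and \emph{medium} otherwise. A large item of size $z$ has \emph{room} $1-z$. A medium item of size $y$ has \emph{gap} $c=\frac12-y$. We write $\vol$ for total size, and set
\[D(c)=\rho-(1-Ry)=0.31405-Rc .\]

Fix a small $\eta>0$. Items below $\eta^2$ are packed by Next Fit into boxes of size $\eta$. A box is treated as an item that arrives when it is opened. Adding the boxes greedily to an optimal packing of the other items shows that $\OPT$ grows by at most $O(\eta)\OPT+O(1)$. We may therefore assume that all sizes are at least $\eta^2$, so the number of items is $n\le\OPT/\eta^2$.

Divide the small sizes into finitely many \emph{cells} $(g,g']$ with $g'\le(1+\eta)g$. Every number $1/k$ in this range is an endpoint, as is every constant used below as a range limit or a mark. Let $\bar x$ be the right end of the cell of $x$. Rates and weights of a small item are evaluated at $\bar x$. Since $x$ and $\bar x$ lie in the same range of every definition, this changes our linear estimates by $O(\eta)$ per bin, and we usually omit the bar.

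We write $A\lesssim B$ for $A\le B+O(\eta)\OPT+O_\eta(1+\sqrt{n\log n})$. We write $A\approx B$ if this holds in both directions.

\section{The algorithm}

\subsection{Small items}

Each cell has its own bins, of the following kinds. The \emph{rate} of a kind is the number of such bins per item.
\begin{itemize}
\item A \emph{full bin} holds $k=\lfloor1/x\rfloor$ items.
\item A \emph{five-bin} holds five items. It is used only for $x\in(\frac18,0.127]$, at rate $0.02$.
\item A \emph{double} holds two items. Its rate $d(x)$ is $0.05$ on $(\frac16,\frac15]$, $0.06$ on $(\frac15,0.23]$, and zero elsewhere.
\item \emph{Light bins} have total rate $\ell(x)$, shared among types as in Table~\ref{lights}.
\end{itemize}
The rates of full and light bins are determined by two conditions: per item, there are $Rx$ bins and there is exactly one place. Let $h(x)$ be the combined rate of full bins and five-bins, so that $h+\ell+d=Rx$.

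Every light bin has a \emph{mark} in $[\frac18,\frac16]$, which is at least half its load. A five-bin has mark $0.135$. In row~2 of the table the shares follow the distribution of a variable $\Lambda\le0.32$ with
\[\Pr(\Lambda\ge\lambda)=Q(\lambda):=\min\{1,\;3.963-11.5\lambda\}\qquad(\lambda\le0.32).\]
The marks of this row are rounded up to cell endpoints, so there are finitely many types.

\begin{table}[ht]
\centering\small
\caption{Light bins. A triple gives the share, the number of items and the mark. Stars refer to Table~\ref{trades}.}\label{lights}
\begin{tabular}{cll}
\toprule
Row & Size $x$ & Types\\
\midrule
1 & $(0,1/42]$ & $(.74,\lfloor.262/x\rfloor,.131)^*$, $(.14,\lfloor.262/x\rfloor,.131)$, $(.12,\lfloor.32/x\rfloor,.16)$\\
2 & $(1/42,1/15]$ & $\lfloor\Lambda/x\rfloor$ items, mark $\Lambda/2$\\
3 & $(1/15,1/13]$ & $(.8,3,1/8)^*$, $(.2,4,.155)$\\
4 & $(1/13,1/11]$ & $(.17,2,1/8)^*$, $(.63,3,\max\{1/8,1.5x\})$, $(.2,3,.15)$\\
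5 & $(1/11,1/10]$ & $(.35,2,1/8)^*$, $(.45,3,1.5x)$, $(.2,3,.15)$\\
6 & $(1/10,1/8]$ & $(.8,2,1/8)^*$, $(.2,2,.15)$\\
7 & $(1/8,1/7]$ & two items, mark equal to half the exact load\\
8 & $(1/7,1/6]$ & two items, mark equal to half the exact load\\
9 & $(1/6,1/3]$ & one item, mark $\max\{.15,x/2\}$\\
\bottomrule
\end{tabular}
\end{table}

Some marks are \emph{raised} after the last small item. In each cell of row~7 take the heaviest fifth of the light bins of Table~\ref{lights}, and in each cell of row~8 take the heaviest tenth. A mark $\mu$ of such a bin becomes $\max\{\mu,0.15\}$.

The items of a cell are handled in \emph{rounds} of $L$ consecutive items, where $L$ is large in terms of $\eta$. At the start of a round we reserve $L$ times the rate of each type of bin, rounded up. We add $O_\eta(1)$ dummy items of size $\bar x$, so that there are as many items as places. The dummies and the $L$ arrival positions are assigned to the places by a \emph{uniformly random bijection}. Loads include dummies. Rounding and unfinished rounds contribute only to the error term in $\lesssim$.

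\subsection{Trades}

In a \emph{trade}, a round takes a \emph{supply bin} from an earlier block, assigns $i$ of its own items to it, and closes it. It then reserves $e$ fewer full bins and $e$ additional light bins, which receive a prescribed mark. Table~\ref{trades} lists the four trades. A round whose cell lies in the demand range of a trade performs it $\lfloor0.04L\rfloor$ times, or until the supply is exhausted. This is decided before the round's bins are reserved.

\begin{table}[ht]
\centering\small
\caption{Trades.}\label{trades}
\begin{tabular}{cllcccc}
\toprule
& Demand & Supply & $i$ & $e$ & New mark & Gain $g$\\
\midrule
1 & $(1/7,.145]$ & starred bins of row 1 & 5 & $5/4$ & $.145$ & $1/4$\\
2 & $(1/4,.2557]$ & starred bins of rows 3--6, $x\le.1164$ & 3 & $3/2$ & $.128$ & $1/2$\\
3 & $(1/4,.262]$ & light bins with $1/6<x\le.214$ & 3 & $3/2$ & $.15$ & $1/2$\\
4 & $(1/4,.262]$ & five-bins & 1 & $1/2$ & $.135$ & $1/2$\\
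\bottomrule
\end{tabular}
\end{table}

The supply bins have loads at most $0.262$, $0.2328$, $0.214$ and $0.635$, so the items fit. A trade preserves the number of bins and the number of places. It increases the number of light bins by $g$. Trades reduce the rate of full bins by at most $0.05$ in row~8 and $0.14$ in row~9, which leaves it positive.

\subsection{Medium and large items}

After the small items, each remaining light bin offers two \emph{slots}, and each remaining five-bin offers one. Slots carry the mark of their bin. Any medium items whose gaps are at least this mark can occupy them. Order the slots by mark, keeping the two slots of a bin adjacent.

A medium item with gap $c>1/8$ looks for a \emph{candidate slot}. This is the lowest free slot in the cell containing $c$, provided its mark is at most $c$. Otherwise it is the highest free slot in the lower cells, if there is one. Items with $c\le1/8$ have no candidate.

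Let $v$ be the volume of the small items. The \emph{budget} of a medium item $y$ is $b=Ry$, with one exception. If $y\le0.35$ and the gaps of the earlier medium items of size at most $0.35$ sum to at least $v$, then $b=Ry+c/10$. Let $C$ be the sum of the gaps of all medium items of size at most $0.35$. The total extra budget $E$ satisfies
\begin{equation}\label{loan}
(C-v)/10-1\le E\le\max\{0,(C-v)/10\}.
\end{equation}

Each medium item draws an independent uniform $\xi\in[0,1]$.
\begin{itemize}
\item If it has a candidate, it takes that slot when $\xi>b$. Otherwise it becomes a \emph{single}, alone in a new bin.
\item If it has no candidate, it becomes a single when $\xi\le2b-1$. Otherwise it is \emph{paired}. Paired items are packed two per bin.
\end{itemize}
The slots of a cell are consumed from its two ends. Hence only $O_\eta(1)$ light bins have exactly one occupied slot.

A large item goes into the fullest bin in which it fits, or into a new bin if there is none.

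\subsection{The rates}

Let $j$ be the mean number of items in a light bin of Table~\ref{lights}. If there are no five-bins or doubles, then
\begin{equation}\label{h}
h(x)=\frac{1-jRx}{k-j}.
\end{equation}
Five-bins add $0.008$ to this value. Doubles replace it by $(1-Rx-d)/(k-1)$. Above $1/15$, the function $h$ decreases linearly and $\ell$ increases linearly between consecutive points of Table~\ref{values}, and also from $1/4$ to $1/3$. Most of our numerical bounds are therefore evaluations at left endpoints. Put $w=h-\ell$.

\begin{table}[ht]
\centering\small
\caption{Limits of $h$ and $\ell$ from the right, to five decimals.}\label{values}
\begin{tabular}{cccccccc}
\toprule
$x$ & $1/15$ & $1/14$ & $1/13$ & $1/12$ & $1/11$ & $1/10$ & $1/9$\\
$h$ & .06212 & .06606 & .07243 & .07787 & .08549 & .09878 & .10953\\
$\ell$ & .04073 & .04413 & .04624 & .05069 & .05476 & .05549 & .06188\\
\midrule
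$x$ & $1/8$ & $.127$ & $1/7$ & $1/6$ & $1/5$ & $.23$ & $1/4$\\
$h$ & .13087 & .12163 & .13981 & .17322 & .21049 & .21506 & .30716\\
$\ell$ & .06197 & .07429 & .08058 & .03390 & .03805 & .13976 & .07851\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{rates}
The ratio $w(x)/x$ is at most $0.154$ for $x\le\frac1{42}$, at most $0.167$ for $x\le\frac1{18}$, at most $0.2$ for $x\le\frac1{15}$, and at most $0.341$ for $x\le\frac1{10}$. Moreover, $h(x)\le0.83x$ for $x\le\frac1{72}$.
\end{lemma}

\begin{proof}
Put $m=jx$ and $F=kx$. Then $w/x=2h/x-R$ and $h/x=(1-Rm)/(F-m)$. The last expression decreases in $F$, and also in $m$ because $RF>1$.

In row~1 we have $F\ge\frac{42}{43}$ and
\[m\ge.88\cdot.262\cdot\tfrac{11}{12}+.12\cdot.32\cdot\tfrac{13}{14}>.247.\]
This gives $w/x\le.154$. For $x\le\frac1{72}$ use $m\ge.26896-x$ and $F\ge1-x$ instead.

In row~2 we have $m\ge\mathbb E\Lambda-x\ge.2976-x$ and $F\ge1-x$. This settles $x\le\frac1{26}$. For larger $x$, the inequality $w/x\le W$ is equivalent to
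\[j\ \ge\ \frac{2/x-(R+W)k}{R-W},\qquad\text{where } j=\sum_{1\le i\le.32/x}Q(ix).\]
Between consecutive points of the form $1/i$ or $.32/i$, the left side is concave and the right side is convex. It suffices to check the endpoints. At a right endpoint $1/k$ the requirement is below $.22k\le.2976k-1\le j$. At any other right endpoint, $j$ jumps down and the requirement is continuous. Only the left endpoints remain. We use $W=.167$ below $\frac1{18}$ and $W=.2$ above it.
\begin{center}\small
\begin{tabular}{lccccccc}
\toprule
$x$ & $1/26$ & $1/25$ & $1/24$ & $1/23$ & $1/22$ & $.32/7$ & $1/21$\\
$j\ge$ & 7.291 & 6.743 & 6.608 & 6.426 & 6.130 & 5.808 & 5.677\\
required & 6.730 & 6.519 & 6.308 & 6.097 & 5.886 & 5.704 & 5.675\\
\midrule
$x$ & $1/20$ & $1/19$ & $.32/6$ & $1/18$ & $1/17$ & $1/16$ & $.32/5$\\
$j\ge$ & 5.513 & 5.268 & 4.896 & 4.768 & 4.580 & 4.369 & 4\\
required & 5.464 & 5.253 & 4.889 & 4.748 & 4.556 & 4.364 & 3.806\\
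\bottomrule
\end{tabular}
\end{center}
Rows 3--5 follow from Table~\ref{values}.
\end{proof}

\section{The analysis}

\subsection{Two ingredients}

Let $H_s$ be the number of bins of load greater than $s$ after all small and medium items have been packed.

\begin{lemma}[threshold]\label{hall}
For every outcome of the random choices there is an $s\in[0,\frac12)$ such that $\ALG$ is at most $H_s$ plus the number of large items with room at most $s$.
\end{lemma}

\begin{proof}
Let $\lambda$ be the least load of a bin that never receives a large item, or $\infty$ if there is no such bin. A large item with room at least $\lambda$ enters an existing bin of load at least $\lambda$. If all large items are of this kind, take $s=0$. Otherwise let $s$ be the largest room below $\lambda$. Every bin of load at most $s$ receives a large item with room at most $s$, and only such items open new bins.
\end{proof}

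We shall assign weights $\omega$ to the small and medium items, depending on $s$ and on the outcome, with the following properties. Errors of $O(\eta)$ are allowed in the last two.
\begin{itemize}
\item[(W0)] $H_s\lesssim\sum\omega$.
\item[(W1)] Every set of volume at most $1$ has weight at most $R$.
\item[(W2)] Every set of volume at most $s$ has weight at most $\rho$.
\end{itemize}
Give weight $1$ to the large items with room at most $s$, and $0$ to the other large items. Every optimal bin then has weight at most $R+O(\eta)$. By Lemma~\ref{hall}, $\ALG\lesssim R\cdot\OPT$.

The weights will exist whenever the conclusions of the next lemma hold. The other outcomes contribute $O(1)$ to the expectation, since at most $n$ bins contain real items. This will prove Theorem~\ref{main}.

\begin{lemma}[sampling]\label{sample}
With probability $1-O(1/n)$, the following statements hold simultaneously.
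\begin{enumerate}
\item[(i)] Consider the medium items in any interval of sizes. Let $S$, $P$ and $Z$ count the singles, the paired items and the items in slots among them. Then
\[S+P/2\approx\sum b,\qquad P/2+Z\approx\sum(1-b),\qquad\#\{\xi>b\}\approx\sum(1-b).\]
\item[(ii)] Consider a cell of row 7 or 8, a number $\sigma$, and $a\in[0,1]$. Let $n_-$ of the items of the cell be smaller than $\sigma$, and let $n_+$ count the others. The number of its light bins from Table~\ref{lights} with load below $2\sigma$ is
\[\gtrsim\ \ell\cdot\bigl((2a-a^2)\,n_--a^2n_+\bigr).\]
\end{enumerate}
\end{lemma}

\begin{proof}
Given the past, a medium item contributes $b$ in expectation to $S+P/2$, whether or not it has a candidate. Its contributions to $S+P/2$ and $P/2+Z$ sum to one. The events $\xi>b$ are independent.

For (ii), suppose that a fraction $p$ of the items of a round lie below $\sigma$. The expected number of light bins receiving two of them is at least $\ell Lp^2-O_\eta(1)$, and $p^2\ge2ap-a^2$. The rounds are independent, because the trades do not depend on the random choices.

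The input is fixed, so there are only $O(n^2)$ distinct intervals and thresholds. Apply the Azuma--Hoeffding inequality and a union bound.
\end{proof}

\subsection{Thresholds below $3/8$}

\paragraph{The case $s<0.35$.} By Lemma~\ref{sample}(i), with $x$ ranging over small items and $y$ over medium items,
\[H_s\lesssim\sum Rx+\sum_{y\le s}(1-Ry)+\sum_{y>s}Ry+E.\]
If $E=0$, use these summands as weights. If $E>0$, use \eqref{loan}: subtract $x/10$ from the weight of each small item, and add $c/10$ to the weight of each medium item of size at most $0.35$.

In both cases an item of size at most $s$ weighs at most $R$ times its size, since $1-Ry+c/10<Ry$. As $0.35R<\rho$, (W2) holds. Property (W1) is immediate when $E=0$. Otherwise a small item weighs $(R-0.1)x$ and a medium item at most $(R-0.1)y+0.05$. A bin contains at most two medium items, so (W1) holds again.

\paragraph{The case $0.35\le s<3/8$.} Call a light bin \emph{sheltered} if its mark is at least $\frac12-s$. Only medium items of size at most $s$ can enter it.

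We count sheltered bins, omitting the supply of trade~1. Trades 2 and 4 consume no sheltered light bins, and trade~3 only increases their number. Lemma~\ref{rates} and Table~\ref{values} give at least $ux$ sheltered bins per item, where $u$ is as follows.
\begin{center}\small
\begin{tabular}{lcccc}
\toprule
& Row 1 & Row 2 & Rows 3--7 and 9 & Row 8\\
\midrule
$u$ & $.083$, or $.18$ if $s\ge.369$ & $.34$ & $.099$ & $.056$, or $.56$ if $s\ge5/14$\\
\bottomrule
\end{tabular}
\end{center}
Medium items larger than $s$ have $b=Ry$. Thus Lemma~\ref{sample}(i) gives (W0) with weights $(R-u)x$ for small items, $1-Ry$ for $y\le s$, and $Ry$ for $y>s$. Property (W1) is clear.

For sets of small items, (W2) follows from $u\ge R-\rho/s$. Indeed, $R-\rho/s$ is below $.024$ for $s\le5/14$, below $.072$ for $s\le.369$, and below $.096$ for $s\le3/8$.

A set of volume at most $s$ that contains a medium item weighs at most $1-2R/3+Rs$. This is below $\rho$ if $s<.369$. If $s\ge.369$, its small items have volume at most $1/24$ and satisfy $u\ge.18$. The set then weighs at most $1-R/3+(R-.18)/24<\rho$.

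\subsection{The weights for thresholds at least $3/8$}

From now on $s\ge3/8$. Let $\sigma$ be the lowest mark of a slot that stays free. Let $J$ be its cell, and let $c^*$ be the left end of $J$. If no slot stays free, put $c^*=1/6$ and $J=\emptyset$. All slots with mark at most $c^*$ are occupied.

Let $X$ be half the number of occupied slots in light bins, plus the number of occupied slots in five-bins. Let $G$ be the sum of the gains of all trades performed. An occupied slot of a light bin accounts for half a bin of load greater than $s$. Five-bins are already counted in $h$. Hence Lemma~\ref{sample}(i) gives
\begin{equation}\label{count}
H_s\lesssim\sum h(x)+\sum_{2\bar x>s}d(x)+\sum_{y\le s}(1-Ry)+\sum_{y>s}Ry-E-G-X.
\end{equation}
The four sums define initial weights. We distribute the last three terms as \emph{credits}, which are subtracted from the weights.

\paragraph{Slots below $J$, and trades.} A light bin or five-bin that belongs to no supply gets credit $1$ if its mark is at most $c^*$, and $0$ otherwise.

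For a trade, let $\alpha$ be this value for its supply bins. Let $\beta=g+e$ if the new mark is at most $c^*$, and $\beta=g$ otherwise. An untraded supply bin contributes $\alpha$ to $G+X$. A traded one, together with the new light bins, contributes $\beta$. We credit these contributions as follows, and give the new light bins no further credit.
\begin{itemize}
\item If $\beta<\alpha$ or the supply was exhausted, every supply bin gets $\beta$.
\item Otherwise every supply bin gets $\alpha$, and every demand item gets $0.04(\beta-\alpha)$.
\end{itemize}
Credits of bins are passed to the items of their cell according to the rates. We use three consequences of this rule.
\begin{itemize}
\item[(T1)] Every supply bin gets at least $\min\{\alpha,\beta\}$.
\item[(T2)] In each of trades 2--4, every supply bin gets at least $1/2$, or every demand item gets at least $0.02$.
\item[(T3)] In trade~1 with $c^*\ge.145$, every supply bin gets $3/2$, or every demand item gets $0.02$.
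\end{itemize}

\paragraph{Gaps above $J$.} A medium item whose gap lies above $J$ always has a candidate, and that candidate is not below $J$. By Lemma~\ref{sample}(i) we may credit the item with $(1-b)/2\ge.21$.

\paragraph{The cell $J$.} Suppose that $J$ belongs to row 7 or 8. Let $Y$ count the slots of $J$ taken by items with gap in $J$. Their contribution to $X$ is at least $Y/2$, and has not yet been credited. Call a small item in $J$ \emph{clean} if it is smaller than $\sigma$, and \emph{dirty} otherwise. Put $a=0.2$ in row~7 and $a=0.6$ in row~8.

There are two lower bounds on $Y/2$. First, every item with gap $c\in J$ and $c\ge\sigma$ has a candidate in $J$. Thus $Y/2\gtrsim\sum(1-b)/2$, summed over these items.

Second, all slots of $J$ with mark below $\sigma$ are counted by $Y$, since items from higher cells take slots from the top. The bins with raised marks are the heaviest ones, and their share is at most $1-(2a-a^2)$. So the bound of Lemma~\ref{sample}(ii) also holds for $Y/2$.

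For $x\in J$ put
\[N=h(x)-D(x),\qquad\gamma=\frac{N}{(2a-a^2)\,\ell(x)}.\]
We combine the first bound with coefficient $1-\gamma$ and the second with coefficient $\gamma$. A medium item with $c\in J$ and $c\ge\sigma$ gets credit $(1-\gamma)(1-b)/2$. A clean item gets credit $N$. The weight of a dirty item increases by $Na/(2-a)$. We have $0<\gamma<1$ and
\begin{equation}\label{boundary}
(1-\gamma)\,\frac{1-b}{2}\ \ge\ N+\frac{Na}{2-a}.
\end{equation}
In row~7 this follows from $0<N\le.019$, $\gamma\le\frac12$ and $1-b\ge.42$. In row~8 we have
\[N=.77135x-.06405,\qquad\ell=2.31405x-.25,\qquad1-b\ge.445.\]
Here $1-\gamma$ is concave in $x$, so it suffices to check the endpoints. They give $.0708>.0660$ at $1/7$ and $.0965>.0922$ at $1/6$.

\paragraph{The extra budget.} If $c^*<.16$, we discard $-E$. If $c^*\ge.16$, we use \eqref{loan}. Every medium item of size at most $.35$ gets credit $c/10$, and every small item receives a \emph{surcharge} $x/10$.

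\medskip
This completes the weights, and (W0) follows from \eqref{count}. By Lemma~\ref{rates} and Table~\ref{values}, every item weighs at most $R$ times its size, which gives (W1). Before the surcharge, an item $x\le1/6$ weighs at most $1.12x$. The extreme case is a dirty item just above $1/7$. It remains to prove (W2).

\subsection{Sets with a medium item}

\begin{lemma}\label{gap}
Let $A$ be a set of small items, and let $\omega'$ denote weights without the surcharge.
\begin{enumerate}
\item[(a)] If $\vol(A)\le\frac18$, then $\omega'(A)\le D(\frac18)$.
\item[(b)] If $\vol(A)\le c$ and $\frac18\le c\le c^*<.16$, then $\omega'(A)\le D(c)$.
\item[(c)] If $c^*\ge.16$, $\vol(A)\le\frac16$ and all items of $A$ are at most $c^*$, then
\[\omega'(A)\le D(\tfrac16)+\bigl(\tfrac16-\vol(A)\bigr)/10.\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Here $\omega'\le h$ and $D(\frac18)>.1212$. If no item exceeds $\frac1{10}$, then $h(A)\le.942/8$. If the largest item lies in $(\frac1{10},\frac19]$, then $h(A)\le.0988+.855/40$. If it exceeds $\frac19$, then $h(A)\le.1096+.83/72$. All three values are below $.1212$.

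(b) We compare $\omega'(x)/x$ with the decreasing function $D(c)/c$, which has the following lower bounds.
\begin{center}\small
\begin{tabular}{ccccccccc}
\toprule
$c$ & .128 & .131 & .135 & .145 & .15 & .155 & .158 & .16\\
$D(c)/c$ & .910 & .854 & .783 & .623 & .550 & .483 & .444 & .420\\
\bottomrule
\end{tabular}
\end{center}
If the light bins of $x$ have average credit at least $1-p$, then $\omega'(x)\le w+p\ell$. Any credit for five-bins is subtracted as well. Using $c\le c^*$, (T1) and Lemma~\ref{rates}, we obtain the next table. An entry gives a condition, a valid $p$, and a bound on $\omega'(x)/x$. The first applicable entry of each row is used.
\begin{center}\small
\begin{tabular}{llll}
\toprule
Row & & & Otherwise\\
\midrule
1 & $c<.131$: $1$, $.849$ & $c<.145$: $.675$, $.623$ & $.12$, $.238$\\
3 & $c<.128$: $.6$, $.69$ & $c<.155$: $.2$, $.444$ & $0$, $.321$\\
4 & $c<1.5x$: see below & $c<.15$: $.285$, $.513$ & $0$, $.341$\\
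5 & $c<1.5x$: see below & $c<.15$: $.2$, $.459$ & $0$, $.339$\\
6 & $c<.128$: $.6$, $.77$ & $c<.15$: $.2$, $.545$ & $0$, $.433$\\
7 & $c<.135$: $.2$, $.651$ & $c<.15$: $.2$, $.491$ & $0$, $.392$\\
8 & & $c<.15$: $.1$, $.472$ & $0$, $.415$\\
\bottomrule
\end{tabular}
\end{center}
In row~2 we have $\omega'(x)/x\le.2+.67135\,(3.963-23c)$. This is at most $D(c)/c$, because
\[15.44105\,c+.31405/c\ \ge\ 2\sqrt{15.44105\cdot.31405}\ >\ 4.404\ >\ R+.2+.67135\cdot3.963 .\]

For rows 4 and 5 with $c<1.5x$, it suffices to show $\omega'(x)+Rx\le.31405/1.5=.20936\ldots$. In row~4 the condition forces $x>\frac1{12}$, and $\omega'\le h-.085\ell$. The endpoint values of $h-.085\ell+Rx$ are below $.2022$ and $.2085$. In row~5 with $c\ge.128$ we have $\omega'\le h-.35\ell$, and the endpoint values are below $.2066$ and $.2089$. In row~5 with $c<.128$ we have directly $\omega'\le h-.175\ell\le.836x$.

Thus every item satisfies $\omega'(x)/x\le D(c)/c$, except possibly an item of row~6 when $c>.158$. In that case the other items have volume below $.06$. They lie in rows 1 and 2, and have ratio at most $.39+15.5(.16-c)$. Evaluating at $x=\frac1{10}$ and $x=\frac19$ gives
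\[\omega'(A)\le.0668+.93\,(.16-c)\le D(c).\]

(c) All light bins and five-bins of the items of $A$ have credit at least $1$, and $D(\frac16)=.056933\ldots$. If no item exceeds $\frac1{10}$, then $\omega'(A)\le.341/6<D(\frac16)$. Otherwise let $x$ be the largest item, and apply Lemma~\ref{rates} to the others.
\begin{center}\small
\begin{tabular}{ll}
\toprule
$x$ & Bound on $\omega'(A)$\\
\midrule
$(1/10,1/9]$ & $.04329+.2/15$\\
$(1/9,1/8]$ & $.04765+.167/18$\\
$(1/8,1/7]$ & $.04890+.167/24$\\
$(.145,1/6]$ & $.05262+.154\,(1/6-.145)$\\
$(1/7,.145]$, with demand credit & $.05923-.02+.154/42$\\
\bottomrule
\end{tabular}
\end{center}
Each bound is below $D(\frac16)$. By (T3), the only remaining case is $x\in(\frac17,.145]$ with supply credit $3/2$. Every other item $z$ then lies in row~1 and satisfies $\omega'(z)\le w(z)-.37\ell(z)\le-z/10$. Therefore
\[\omega'(A)-\bigl(\tfrac16-\vol(A)\bigr)/10\ \le\ w(x)-(\tfrac16-x)/10\ \le\ .05923-\tfrac1{420}\ <\ D(\tfrac16).\qedhere\]
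\end{proof}

Now consider a set of volume at most $s$ that consists of a medium item with gap $c$ and a set $A$ of small items. Then $\vol(A)\le c<\frac16$.

\emph{The gap lies above $J$.} The set weighs at most $.486-.21+1.22/6<\rho$.

\emph{The gap exceeds $\frac18$ and lies in $J$, and $A$ contains an item $x\in J$.} The rest of $A$ has volume $O(\eta)$. Any surcharge cancels against the credit $c/10$, up to $O(\eta)$. If $c<\sigma$, then $x$ is clean, so $\omega'(x)\le h(x)-N=D(x)$. If $c\ge\sigma$, then by \eqref{boundary} the credit of the medium item covers $\omega'(x)-D(x)$. In both cases the set weighs at most $1-Ry+D(c)+O(\eta)=\rho+O(\eta)$.

\emph{All other cases with $c^*<.16$.} If $c\le\frac18$, apply Lemma~\ref{gap}(a). Otherwise all items of $A$ are at most $c^*$, and $c\le c^*+O(\eta)$. Apply the estimates of part (b) at $\min\{c,c^*\}$, with an error of $O(\eta)$.

\emph{All other cases with $c^*\ge.16$.} Part (c) gives $\omega(A)\le D(\frac16)+\frac1{60}$. This is at most $D(c)+c/10$ for every $c\le\frac16$, which handles $y\le.35$. It is at most $D(c)$ for $c<.15$, which handles $y>.35$.

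\subsection{Sets of small items}

Let $A$ consist of small items, with $\vol(A)\le s<\frac12$. In each of the following cases we assume that the earlier ones do not apply.

\paragraph{1. Some item $x$ is charged for doubles.} This means $\frac16<x\le.23$ and $2\bar x>s$. The other items have volume at most $x+O(\eta)$. Whenever the surcharge applies, the credit for light bins of items in $(\frac16,\frac14]$ exceeds it. Hence $\omega(x)\le h+d\le.2705$.

If a second item is charged for doubles, the two have the same size up to $O(\eta)$, and $\omega(A)\le.541+O(\eta)$. Otherwise every other item $z$ weighs at most $1.12z$; when the surcharge applies, use the bounds of case~2. So $\omega(A)\le h(x)+d(x)+1.12x+O(\eta)<.52$.

\paragraph{2. We have $c^*\ge.16$.} Including the surcharge, the ratio $\omega(x)/x$ is at most $.54$ for $x\le c^*$. It is at most $1.06$ on $(c^*,\frac16]$, at most $.97$ on $(\frac16,\frac14]$, and at most $1.02$ on $(\frac14,\frac13]$. Here the light bins of items in $(\frac16,.32]$ have credit at least $1$. Hence $\omega(A)\le.53$.

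\paragraph{3. The set contains a dirty item of row 8.} Then $c^*\ge\frac17$. The proof of Lemma~\ref{gap}(b), at $c=\frac17$, shows that items $x\le\frac17$ weigh at most $.656x$. The excess $\omega(x)-.656x$ is at most $.066$ on $(\frac17,\frac15]$, at most $.080$ on $(\frac15,\frac14]$, and at most $.144$ above $\frac14$.

Besides the dirty item, the items above $\frac17$ are either one item above $\frac14$, or at most two smaller items, at most one of which exceeds $\frac15$. The total excess is at most $.212$. Hence $\omega(A)\le.328+.212<\rho$.

\paragraph{4. No item exceeds $\frac14$.} Every item weighs at most $1.06x$, so $\omega(A)\le.53$.

\paragraph{5. One item $q$ exceeds $\frac14$.} Define the excess of another item $x$ as $\omega(x)-.872x$. It suffices to bound the total excess by the credit of $q$ plus
\[B(q)=\rho-h(q)-.872\,(\tfrac12-q)=1.64335\,q-.3933 .\]
We have $B(\frac14)>.0175$, $B(.2557)>.0269$ and $B(.262)>.0372$.

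Items $x\le\frac1{15}$ have no positive excess, by Lemma~\ref{rates}. Upper bounds for the others are listed below. The last column applies if the supply bins of the indicated trade have credit at least $1/2$.
\begin{center}\small
\begin{tabular}{lccc}
\toprule
$x$ & Excess & Trade & Excess with supply credit\\
\midrule
$(1/15,1/10]$ & .0063 & 2 & .0015\\
$(1/10,1/9]$ & .0116 & 2 & 0\\
$(1/9,1/8]$ & .0127 & 2 & .0054\\
$(1/8,1/7]$, not dirty & .0219 & 4 & .0119\\
$(1/8,1/7]$, dirty & .0230 & 4 & .0130\\
$(1/7,1/6]$ & .0153 & -- & .0153\\
$(1/6,1/5]$ & .0279 & 3 & .0110\\
$(1/5,1/4]$ & .0361 & 3 & .0171\\
\bottomrule
\end{tabular}
\end{center}
The entry $.0054$ comes from $x>.1164$. It can be replaced by $0$ if a dirty item is present, because then $c^*\ge\frac18$.

The items other than $q$ have volume below $\frac14$. Those exceeding $\frac1{15}$ therefore form a subset of one of the following:
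\begin{itemize}
\item one item above $\frac15$;
\item an item in $(\frac16,\frac15]$ and an item at most $\frac1{10}$;
\item an item in $(\frac17,\frac16]$ and an item at most $\frac19$;
\item an item at most $\frac17$ and an item at most $\frac18$;
\item an item at most $\frac18$ and two items at most $\frac1{10}$.
\end{itemize}
The total excess is thus always at most $.0361$. This suffices if $q>.262$, or if $q$ has a demand credit of at least $.02$.

Otherwise (T2) gives the supply credits of trades 3 and 4, and the total excess is at most $.0269$. This suffices if $q>.2557$. If $q\le.2557$, then (T2) also gives the supply credit of trade~2. The total excess is then at most $.0173<B(q)$.

This proves (W2) in all cases and completes the proof of Theorem~\ref{main}.\qed

\section{Consequences for lower-bound constructions}\label{cons}

\begin{corollary}[separation]
The optimal randomized and deterministic asymptotic competitive ratios on block-sorted inputs satisfy
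\[\tfrac{248}{161}\ \le\ R_{\mathrm{rand}}\ \le\ 1.5427\ <\ r^*\ \le\ R_{\mathrm{det}}.\]
\end{corollary}

\begin{proof}
Combine Theorem~\ref{main} with the lower bounds recalled in Section~2.1.
\end{proof}

We use adversary trees as formalized in \cite[Section~2.1]{martin}. A non-adaptive tree is a finite rooted tree of batches with fixed sizes and fixed relative counts. The input follows a path from the root and may stop at any node. A \emph{pattern} specifies the contents of one bin on all continuations. The \emph{value} of the tree is the infimum of the numbers $\lambda$ for which some fractional combination of patterns covers all batches and uses at most $\lambda$ times the fractional optimum at every node.

\begin{corollary}[a limit for non-adaptive trees]
A non-adaptive tree whose paths are all block-sorted has value at most $1.5427$. In particular, this holds if the sizes are nondecreasing along every path.
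\end{corollary}

\begin{proof}
Replace any infinitesimals by numbers small enough to preserve the feasible patterns, and multiply the counts by a large integer $M$. Run the algorithm on all paths, with the same random choices on common prefixes. Each nonempty bin determines a pattern. The expected pattern counts, divided by $M$, are bounded, so they have a limit point as $M\to\infty$. By Theorem~\ref{main}, this limit is feasible for $\lambda=1.5427+\varepsilon$.
\end{proof}

A tree that matches the bound of \cite{lb} must therefore use adaptivity, or present some batch after a batch from a higher block.

\section{Related work and prior art}

\emph{Randomization.} Chandra \cite{chandra} asked whether randomization helps in online bin packing and proved a randomized lower bound of $1.536$. Fekete et al.\ \cite{fekete} go below $1.54278$ on arbitrary inputs by taking the best of eleven parallel packings. That guarantee does not bound the expected cost of a single packing. We know of no earlier randomized algorithm that beats the deterministic bound on block-sorted inputs.

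\emph{Techniques.} Packing by size classes follows the harmonic algorithms \cite{ll}. Keeping fixed proportions of each class in partly filled bins, and choosing weights according to a threshold read from the final packing, are central to \cite{hvs,ah}. Exact sizes of medium items are used in \cite{hvs,ah}, and groups of small items of volume at most $1/3$ appear in \cite{advice,ah,fekete}. The allowance of $Rx$ bins per item was suggested by the rigidity proof of \cite{martin}, which charges the bins of each added batch to its volume. What we add is the reinvestment of saved bins, the marks that ration light bins among medium items, and the sampling argument inside the threshold cell.

\section{Open problems}

\begin{enumerate}
\item \textbf{Arbitrary order.} Does Theorem~\ref{main} hold for all inputs? Our trades and slots need their supply to arrive first. Late small items could use space left in closed bins, but we have no analysis of this that stays below $r^*$.
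\item \textbf{The exact values.} Determine $R_{\mathrm{rand}}$ and $R_{\mathrm{det}}$ on block-sorted inputs. Our parameters were chosen to separate them and have not been optimized further.
\end{enumerate}

\end{document}
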